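# A Short Proof of the General Convergence Theorem for Transfer Around Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gao and Klusowski bounded the excess risk of their Transfer Around Boundary (TAB) classifier in terms of the ambiguity level of an unreliable source. We give a short proof of their general theorem, in both of its forms and under its original hypotheses. The proof treats TAB as an ordinary plug-in rule whose regression estimate has been shifted by the vote of the source classifier. One linear inequality then yields a risk bound with explicit constants for every realization of the data, and the theorem follows by taking expectations. The same inequality removes a growth condition and permits a smaller threshold. As an application, we rederive the three nearest-neighbor upper bounds of the original paper without its restriction on the relative sample sizes.

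## 1. Introduction

A large sample from a related population can improve a classifier, but it can also mislead it. In transfer learning for binary classification, one observes a small sample from a target distribution $Q$ and a larger one from a source distribution $P$. The aim is to gain from the source when it is informative and to lose little when it is not.

Fan, Gao and Klusowski (2025), henceforth FGK, proposed a rule for this purpose. Let $\hat\eta^Q$ estimate the target regression function $\eta^Q$, let $\hat f^P$ be a classifier trained on the source, and let $\tau>0$. Their *TAB classifier* is

$$
\hat f_{TAB}(x)=
\begin{cases}
\mathbf 1\{\hat\eta^Q(x)\ge \tfrac12\}, & |\hat\eta^Q(x)-\tfrac12|\ge\tau,\\
\hat f^P(x), & \text{otherwise.}
\end{cases}
\tag{1}
$$

Their main theorem bounds its excess risk, up to a failure probability, by the smaller of a transfer rate and a target-only rate. The upper bounds in both of their applications are derived from this theorem or its general form. Our purpose is to simplify its proof.

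### 1.1 Related Literature

The model, the classifier and the statements of Theorems 1 and 2 below are due to FGK. Their model extends that of Cai and Wei (2021), in which the two Bayes classifiers agree. Reeve, Cannings and Samworth (2021) allow disagreement through transfer functions. More recently, Zhu et al. (2026) integrate a pointwise inequality to compare the source and target risks of a given classifier, and Chen and Feng (2026) study reweighted support vector machines. These works concern other procedures, and we know of no proof of the TAB theorem besides the original.

That proof is elementary but proceeds by cases. It writes the risk as three conditional expectations, according to whether $\hat\eta^Q$ is inaccurate, accurate far from the boundary, or accurate near it. Each term has its own argument, and the first and third are decomposed again. The cases together show that, where $\hat\eta^Q$ is accurate, TAB can err only near the boundary and only if $\hat f^P$ errs. We use this fact too, along with FGK's division into strong and weak source signal. What we replace is the case analysis and the conditioning.

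Our starting point is the classical observation that a plug-in rule can disagree with the Bayes rule only where $|\eta^Q-\frac12|\le|\hat\eta^Q-\eta^Q|$ (Devroye, Györfi and Lugosi, 1996, Chapter 2). The band in (1) is also the rejection region of a plug-in classifier with a reject option (Herbei and Wegkamp, 2006). Pulling a target fit toward a source fit is familiar from regression (Bastani, 2021).

### 1.2 Main Contribution

The two branches of (1) merge into one. Apart from ties, TAB classifies by the sign of the score

$$
T(x)=\Big(\hat\eta^Q(x)-\frac12\Big)+\tau\big(2\hat f^P(x)-1\big),
\tag{2}
$$

because a sum of two numbers has the sign of the one that is larger in absolute value. Applied to this score, the classical observation says that wherever TAB disagrees with the Bayes rule $f_Q^*$,

$$
\Big|\eta^Q-\frac12\Big|+\tau\ \le\ |\hat\eta^Q-\eta^Q|+2\tau\,\mathbf 1\{\hat f^P\ne f_Q^*\}.
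\tag{3}
$$

If the estimation error is below $\tau$, this forces both a source error and $|\eta^Q-\frac12|<2\tau$. The gain from transfer and the protection against negative transfer therefore come from the same inequality.

The complete proof of the main theorem occupies Appendices A.1 and A.2. The other results are additions and are not needed for it. We do not revisit FGK's minimax lower bounds or their lasso analysis.

### 1.3 Notation and Organization

We write $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$, and $B(x,r)$ is a closed Euclidean ball. As in FGK, both sample sizes $n_Q,n_P$ tend to infinity, and $a\lesssim b$ means that eventually $a\le Cb$ for a constant $C$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and set $N=n_Q\vee n_P$. Estimators are jointly measurable in the data and the query point.

Section 2 recalls the model, Section 3 states the general results, and Section 4 treats nearest neighbors. The proofs are in the appendices.

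## 2. Model

### 2.1 Problem Formulation

We observe independent i.i.d. samples $\mathcal D_Q$ and $\mathcal D_P$, of sizes $n_Q$ and $n_P$, from distributions $Q$ and $P$ on $\mathbb R^d\times\{0,1\}$. The symbols $\mathbb E$ and $\mathbb P$ refer to these samples. The covariate marginals $Q_X,P_X$ have supports $\Omega,\Omega_P$. The regression functions $\eta^Q,\eta^P$ give the conditional probability of the label $1$. Following FGK, each equals $\frac12$ outside its support.

Let $f_Q^*=\mathbf 1\{\eta^Q\ge\frac12\}$, and abbreviate

$$
m=\big|\eta^Q-\tfrac12\big|,\qquad \sigma=2f_Q^*-1,\qquad D=|\hat\eta^Q-\eta^Q|.
$$

Thus $\sigma(\eta^Q-\frac12)=m\le\frac12$. Conditioning on $X$ gives the usual formula for the excess risk:

$$
\mathcal E_Q(f):=Q(Y\ne f(X))-Q(Y\ne f_Q^*(X))=\int 2m\,\mathbf 1\{f\ne f_Q^*\}\,dQ_X.
\tag{4}
$$

**Assumption 1 (Margin).** There are $\alpha\ge0$ and $C_\alpha>0$ such that $Q_X(0<m\le t)\le C_\alpha t^\alpha$ for all $t>0$.

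In particular,

$$
\int m\,\mathbf 1\{m\le t\}\,dQ_X\le C_\alpha t^{1+\alpha}\qquad(t\ge0).
\tag{5}
$$

### 2.2 Source Data Ambiguity

**Definition 1 (Signal Strength).** The signal strength of the source is $s=\{\sigma(\eta^P-\frac12)\}\vee0$.

Its value where $m=0$ plays no role. Given $\gamma,C_\gamma>0$, the signal is called *strong* where $s\ge C_\gamma m^\gamma$.

**Assumption 2 (Ambiguity Level).** For a continuous nondecreasing function $\varepsilon$ and all $z\in[0,\frac12]$,

$$
\int m\,\mathbf 1\{s\le C_\gamma m^\gamma,\ m\le z\}\,dQ_X\le\varepsilon(z).
$$

We set $\varepsilon(z)=\varepsilon(\frac12)$ for $z>\frac12$, so that the inequality holds for all $z\ge0$.

## 3. General Convergence Results

Throughout, $\Pi$ is an arbitrary family of pairs $(Q,P)$ satisfying Assumptions 1 and 2 with common parameters.

### 3.1 Performance of the TAB Model

**Definition 2 (Signal Transfer Risk).** For a classifier $f$, let

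$$
\xi(f)=\int m\,\mathbf 1\{f\ne f_Q^*,\ s\ge C_\gamma m^\gamma\}\,dQ_X.
$$

We write $\bar\xi=\sup_{\Pi}\mathbb E\,\xi(\hat f^P)$.

The main theorem is the following. The lower bound on $\bar\xi$ is a standing assumption of FGK, stated just before their theorem.

**Theorem 1 (FGK, Theorem 1).** *Suppose that $\bar\xi\gtrsim n_P^{-c}$ and $\delta_Q^{1+\alpha}\gtrsim n_Q^{-c}$ for some $c>0$. Suppose also that, for each pair in $\Pi$, with probability at least $1-\delta_f$ over the target covariates $X_{1:n_Q}$,*

$$
\mathbb P\big(D(x)\ge t\mid X_{1:n_Q}\big)\le C_1e^{-(t/\delta_Q)^2}\qquad\text{for all }x\in\Omega,\ t>0.
\tag{6}
$$

*If $\tau\gtrsim\delta_Q\log N$, then*

$$
\sup_\Pi\mathbb E\,\mathcal E_Q(\hat f_{TAB})\lesssim\Big\{\big(\bar\xi+\varepsilon(2\tau)\big)\wedge\tau^{1+\alpha}\Big\}+\delta_f.
\tag{7}
$$

Its general form allows any tail bound.

**Theorem 2 (FGK, Theorem 2).** *Let $\tau>0$. Suppose that each pair in $\Pi$ admits a set $\Omega^*\subset\Omega$ with $Q_X(\Omega^*)\ge1-\delta(n_Q,\tau)$ such that $\mathbb P(D(x)\ge\tau)\le\delta_Q(n_Q,\tau)$ for all $x\in\Omega^*$. Then*

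$$
\sup_\Pi\mathbb E\,\mathcal E_Q(\hat f_{TAB})\lesssim\Big\{\big(\bar\xi+\varepsilon(2\tau)\big)\wedge\tau^{1+\alpha}\Big\}+\delta_Q(n_Q,\tau)+\delta(n_Q,\tau).
$$

We obtain both by averaging a deterministic inequality.

**Proposition 1.** *For every $(Q,P)\in\Pi$, every measurable function $\hat\eta^Q$, every classifier $\hat f^P$ and every $\tau>0$,*

$$
\mathcal E_Q(\hat f_{TAB})\le2\Big\{\big(\xi(\hat f^P)+\varepsilon(2\tau)\big)\wedge C_\alpha(2\tau)^{1+\alpha}\Big\}+Q_X(D\ge\tau).
\tag{8}
$$

Three features of (8) deserve comment.

- The two entries of the minimum bound the same quantity, namely the cost of the errors of $\hat f^P$ inside the band $\{m\le2\tau\}$.
- The target estimator enters only through $Q_X(D\ge\tau)$. The set on which it is accurate may depend on the data, as it does in FGK's logistic application.
- No independence is used. Both $\hat f^P$ and $\tau$ may be computed from the two samples together.

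### 3.2 Smaller Thresholds

Inequality (3) also shows that a mistake far from the boundary requires a large estimation error. Keeping this information improves the remainder. We need only the following consequence of (6), obtained by averaging over the covariates:

$$
\mathbb P(D(x)\ge t)\le C_1e^{-(t/\delta_Q)^2}+\delta_f\qquad(x\in\Omega,\ t>0).
\tag{9}
$$

**Proposition 2.** *If (9) holds throughout $\Pi$, then for every $\tau>0$,*

$$
\sup_\Pi\mathbb E\,\mathcal E_Q(\hat f_{TAB})\le2\Big\{\big(\bar\xi+\varepsilon(2\tau)\big)\wedge C_\alpha(2\tau)^{1+\alpha}\Big\}+K\delta_Q^{1+\alpha}e^{-\tau^2/(2\delta_Q^2)}+\delta_f,
$$

*where $K=2C_1C_\alpha8^{(1+\alpha)/2}\,\Gamma\big(\frac{3+\alpha}2\big)$.*

If $\bar\xi>0$ and

$$
\tau^2\ge\delta_Q^2\Big\{1\vee2\log\big(\delta_Q^{1+\alpha}/\bar\xi\big)\Big\},
$$

the middle term is at most $K(\bar\xi\wedge\tau^{1+\alpha})$, and (7) follows. In particular, when $\bar\xi\gtrsim n_P^{-c}$ and $\delta_Q\le1$, it suffices that $\tau$ exceed a large multiple of $\delta_Q\sqrt{\log n_P}$. No lower bound on $\delta_Q$ is needed. As $\tau\downarrow0$, the bound reduces to the plug-in rate $\delta_Q^{1+\alpha}$ of Audibert and Tsybakov (2007), plus $\delta_f$.

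## 4. Applications in Non-parametric Classification

### 4.1 K-Nearest Neighbor TAB Classifier

Fix $\beta\in(0,1]$ and $c_Q,c_P>0$. Let $\hat\eta^Q(x)$ and $\hat\eta^P(x)$ be the average labels of the $k_Q$ and $k_P$ nearest neighbors of $x$ in the respective samples, with ties broken by index. Let $\hat f^{NN}_{TAB}$ be the rule (1) with $\hat f^P=\mathbf 1\{\hat\eta^P\ge\frac12\}$ and FGK's tuning,

$$
k_Q=\big\lfloor c_Qn_Q^{\frac{2\beta}{2\beta+d}}\big\rfloor,\qquad
k_P=\big\lfloor c_Pn_P^{\frac{2\gamma\beta}{2\gamma\beta+d}}\big\rfloor,\qquad
\tau\asymp n_Q^{-\frac{\beta}{2\beta+d}}\log N.
$$

### 4.2 Non-parametric Classification Setting

**Condition 1 (Smoothness).** For all $x,y\in\mathbb R^d$, $|\eta^Q(x)-\eta^Q(y)|\le C_\beta\|x-y\|^\beta$.

**Condition 2 (Minimal Mass).** There are $\kappa,r_\mu>0$ such that each of $Q_X$ and $P_X$ gives mass at least $\kappa r^d$ to every ball of radius $r<r_\mu$ centered in its support.

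Condition 2 follows from the strong density condition of FGK. Among the pairs in $\Pi$ satisfying both conditions, we consider their three classes.

1. **Band-like Ambiguity** ($\Pi^{NP}_{BA}$): $s\ge C_\gamma m^\gamma-\Delta$ on $\Omega$, for a given $\Delta\ge0$.
2. **Smooth Source** ($\Pi^{NP}_S$): $|\eta^P(x)-\eta^P(y)|\le C_{\beta_P}\|x-y\|^{\beta_P}$ on $\mathbb R^d$, with $\beta_P\ge\gamma\beta$.
3. **Strong Signal with Imperfect Transfer** ($\Pi^{NP}_I$): $\eta^P$ is continuous, and $|\eta^P-\frac12|\ge C_\gamma m^\gamma$ on $\Omega$.

### 4.3 Rate of Excess Risk

**Theorem 3.** *Let $\varepsilon^*=\Delta^{(1+\alpha)/\gamma}$ for the first class and $\varepsilon^*=\varepsilon(2\tau)$ for the other two. Uniformly over each class,*

$$
\mathbb E\,\mathcal E_Q(\hat f^{NN}_{TAB})\lesssim\Big(n_P^{-\frac{\beta(1+\alpha)}{2\gamma\beta+d}}+\varepsilon^*\Big)\wedge\Big(n_Q^{-\frac{\beta(1+\alpha)}{2\beta+d}}\log^{1+\alpha}N\Big).
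$$

These are the bounds of FGK's Theorem 4, which additionally assumes

$$
n_Q^{\frac d{2\beta+d}}\exp\big(-c_Qn_Q^{\frac{2\beta}{2\beta+d}}\big)\lesssim n_P^{-\frac{\beta(1+\alpha)}{2\gamma\beta+d}}.
$$

There the assumption controls $\delta_f$, which comes from a bound on neighbor distances that is uniform in $x$. Our argument needs only one query point at a time, and gives (9) with $\delta_f=0$.

## 5. Conclusion

Writing TAB as a shifted plug-in rule reduces its general theory to inequality (3). The remaining work in any application is to bound the estimation error of $\hat\eta^Q$ and the signal transfer risk of $\hat f^P$. Since (8) holds simultaneously for all thresholds, it may also help with the adaptive choice of $\tau$, a question raised by FGK that we have not addressed.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35**, 608–633.

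Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Sci.* **67**, 2964–2984.

Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: Minimax rate and adaptive classifier. *Ann. Statist.* **49**, 100–128.

Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems* **27**.

Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: Exact risk conversion and minimax adaptation. arXiv:2611.08876.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.

Fan, J., Gao, C. and Klusowski, J. M. (2025). Robust transfer learning with unreliable source data. *Ann. Statist.* **53**. Theorem numbers refer to arXiv:2310.04606.

Herbei, R. and Wegkamp, M. H. (2006). Classification with reject option. *Canad. J. Statist.* **34**, 709–721.

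Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2021). Adaptive transfer learning. *Ann. Statist.* **49**, 3618–3649.

Zhu, Y., Deng, N., Li, Y., Shi, N. and Scott, C. (2026). Retrieval-based in-context learning: A domain adaptation framework. arXiv:2610.05717.

## Appendix A. Proofs of General Convergence Theorems

### A.1 Proof of Proposition 1

Let $w=\mathbf 1\{\hat f^P\ne f_Q^*\}$. The rule (1) follows the sign of a summand of (2) with the largest absolute value, so $(2\hat f_{TAB}-1)T\ge0$. At a point where $\hat f_{TAB}\ne f_Q^*$ we have $2\hat f_{TAB}-1=-\sigma$, and hence

$$
0\ \ge\ \sigma T\ =\ m+\sigma(\hat\eta^Q-\eta^Q)+\tau(1-2w)\ \ge\ m-D+\tau-2\tau w.
$$

This is (3). If $D<\tau$, it gives $m<2\tau w$, so $w=1$ and $m<2\tau$. Since $2m\le1$, at every point

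$$
2m\,\mathbf 1\{\hat f_{TAB}\ne f_Q^*\}\le2mw\,\mathbf 1\{m\le2\tau\}+\mathbf 1\{D\ge\tau\}.
\tag{10}
$$

Integrate against $Q_X$ and use (4). The integral of $mw\,\mathbf 1\{m\le2\tau\}$ is at most $\xi(\hat f^P)$ over $\{s\ge C_\gamma m^\gamma\}$ and at most $\varepsilon(2\tau)$ over the complement. By (5), the whole integral is also at most $C_\alpha(2\tau)^{1+\alpha}$. ∎

### A.2 Proofs of Theorems 2 and 1

Taking expectations in (8) gives, for every pair in $\Pi$,

$$
\mathbb E\,\mathcal E_Q(\hat f_{TAB})\le2\Big\{\big(\bar\xi+\varepsilon(2\tau)\big)\wedge C_\alpha(2\tau)^{1+\alpha}\Big\}+\int\mathbb P(D(x)\ge\tau)\,dQ_X(x).
\tag{11}
$$

Under the hypotheses of Theorem 2, the integral is at most $\delta_Q(n_Q,\tau)+\delta(n_Q,\tau)$, as required.

Under those of Theorem 1, it is at most $C_1e^{-(\tau/\delta_Q)^2}+\delta_f$, by (9). Eventually $\tau\ge c_0\delta_Q\log N\ge\delta_Q$ for some $c_0>0$, so

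$$
e^{-(\tau/\delta_Q)^2}\le N^{-c_0^2\log N}\lesssim n_P^{-c}\wedge n_Q^{-c}\lesssim\bar\xi\wedge\tau^{1+\alpha}.
$$

This proves (7). ∎

### A.3 Proof of Proposition 2

The next lemma is an integrated form of the peeling argument of Audibert and Tsybakov (2007).

**Lemma 1.** *Under Assumption 1, for all $p,t>0$,*

$$
\int m\,e^{-(m/t)^p}\,dQ_X\le C_\alpha\,\Gamma\Big(1+\frac{1+\alpha}p\Big)\,t^{1+\alpha}.
$$

*Proof.* Write $e^{-(m/t)^p}=\int_0^\infty\mathbf 1\{m\le tu^{1/p}\}\,e^{-u}\,du$, exchange the integrals, and apply (5). ∎

At a point where $\hat f_{TAB}\ne f_Q^*$, inequality (3) gives $m\le D+\tau$. If also $D\ge\tau$, then $D\ge m/2$. The last term of (10) can therefore be replaced by $2m\,\mathbf 1\{D\ge\tau\vee(m/2)\}$. Since $\{\tau\vee(m/2)\}^2\ge\tau^2/2+m^2/8$, the bound (9) shows that the expected integral of this term is at most

$$
\delta_f+2C_1e^{-\tau^2/(2\delta_Q^2)}\int m\,e^{-m^2/(8\delta_Q^2)}\,dQ_X.
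$$

Apply Lemma 1 with $p=2$ and $t=\sqrt8\,\delta_Q$. The other term of (10) is bounded as before. ∎

## Appendix B. Proofs in Non-parametric Classification

### B.1 A Pointwise Nearest Neighbor Bound

One lemma serves both samples. Its argument is standard; see, for example, Chaudhuri and Dasgupta (2014). We use the inequality of Hoeffding (1963): an average of $k$ independent $[0,1]$-valued variables deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2kt^2}$.

**Lemma 2.** *Let $\eta,\hat\eta,n,k$ refer to either sample, and let $x$ lie in the corresponding support. Assume Condition 2 and $r:=\{4k/(\kappa n)\}^{1/d}<r_\mu$. Let $v\in\{-1,1\}$, $a\in\mathbb R$ and $0<t\le1$. If $v(\eta-a)\ge t$ on $B(x,r)$, then*

$$
\mathbb P\big(v(\hat\eta(x)-a)\le0\big)\le2e^{-kt^2}.
$$

*Proof.* The number $M$ of sample points in $B(x,r)$ is binomial with mean at least $4k$. Hence

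$$
\mathbb P(M<k)\le e^k\,\mathbb Ee^{-M}\le e^{k-4k(1-1/e)}\le e^{-k}.
$$

Given covariates with $M\ge k$, all $k$ neighbors lie in the ball, and Hoeffding's inequality bounds the conditional probability by $e^{-2kt^2}$. Finally, $e^{-k}+e^{-2kt^2}\le2e^{-kt^2}$. ∎

### B.2 Proof of Theorem 3

Let $r_Q,r_P$ be the radii in Lemma 2. They are eventually smaller than $r_\mu\wedge1$, and

$$
r_Q^\beta\asymp k_Q^{-1/2}\asymp n_Q^{-\frac\beta{2\beta+d}},\qquad
r_P^\beta\asymp k_P^{-1/(2\gamma)}\asymp n_P^{-\frac\beta{2\gamma\beta+d}}.
$$

**I. Target estimate.** Put $\delta_Q=2C_\beta r_Q^\beta\vee2k_Q^{-1/2}$, and let $x\in\Omega$ and $\delta_Q\le t\le1$. For $v=\pm1$ and $a=\eta^Q(x)-vt$, Condition 1 gives $v(\eta^Q-a)\ge t/2$ on $B(x,r_Q)$. Applying Lemma 2 to both signs,

$$
\mathbb P(D(x)\ge t)\le4e^{-k_Qt^2/4}\le4e^{-(t/\delta_Q)^2}.
$$

The final bound exceeds $1$ when $t<\delta_Q$, and the probability vanishes when $t>1$. Thus (9) holds with $C_1=4$ and $\delta_f=0$.

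**II. Source classifier.** For the first class let $G=\Omega$. For the other two let $G=\{x\in\Omega:s(x)\ge C_\gamma m(x)^\gamma\}$ and $\Delta=0$. Put

$$
b=2^{-\gamma-1}C_\gamma,\qquad t_0=A\big(r_P^\beta+\Delta^{1/\gamma}\big),
$$

where the constant $A\ge2C_\beta$ satisfies $bA^\gamma\ge1$, and also $bA^\gamma\ge C_{\beta_P}$ for the second class. Fix $x\in G$ with $m(x)>t_0$. We claim that

$$
\sigma(x)\big(\eta^P(y)-\tfrac12\big)\ge b\,m(x)^\gamma\qquad\text{for all }y\in B(x,r_P).
\tag{12}
$$

For such $y$, Condition 1 gives $\sigma(x)(\eta^Q(y)-\frac12)\ge m(x)/2>0$. Consequently $y\in\Omega$, $\sigma(y)=\sigma(x)$ and $C_\gamma m(y)^\gamma\ge2b\,m(x)^\gamma$. The claim follows for each class.

- *Band-like ambiguity.* We have $s(y)\ge2b\,m(x)^\gamma-\Delta\ge b\,m(x)^\gamma>0$, which gives (12).
- *Smooth source.* The left side of (12) is at least $2b\,m(x)^\gamma$ at $y=x$. On the ball it differs from its value at $x$ by at most $C_{\beta_P}r_P^{\gamma\beta}\le b\,m(x)^\gamma$.
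- *Imperfect transfer.* The left side of (12) is continuous and has absolute value at least $2b\,m(x)^\gamma$ on the ball. It is positive at $y=x$, and hence on the whole ball.

Taking $y=x$ in (12) shows that $x\in\Omega_P$ and $b\,m(x)^\gamma\le\frac12$. Lemma 2 with $v=\sigma(x)$ and $a=\frac12$ now gives

$$
\mathbb P\big(\hat f^P(x)\ne f_Q^*(x)\big)\le2e^{-b^2k_Pm(x)^{2\gamma}}.
$$

Use (5) on $\{m\le t_0\}$, and Lemma 1 with $p=2\gamma$ and $t=(b^2k_P)^{-1/(2\gamma)}$ on the rest of $G$. This yields

$$
\mathbb E\int_Gm\,\mathbf 1\{\hat f^P\ne f_Q^*\}\,dQ_X\lesssim t_0^{1+\alpha}+k_P^{-\frac{1+\alpha}{2\gamma}}\lesssim n_P^{-\frac{\beta(1+\alpha)}{2\gamma\beta+d}}+\Delta^{\frac{1+\alpha}\gamma}.
\tag{13}
$$

**III. Combining the bounds.** Apply (11) to the class in question. For the second and third classes, the left side of (13) is exactly $\mathbb E\,\xi(\hat f^P)$.

For the first class, use $C_\gamma/2$ in place of $C_\gamma$ in Assumption 2 and Definition 2. Since $G=\Omega$, (13) still bounds $\mathbb E\,\xi(\hat f^P)$. Moreover, $s\le C_\gamma m^\gamma/2$ implies $m\le(2\Delta/C_\gamma)^{1/\gamma}$ on $\Omega$. By (5), Assumption 2 then holds with the constant function $\varepsilon=C_\alpha(2\Delta/C_\gamma)^{(1+\alpha)/\gamma}$.

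In each case, the minimum in (11) is at most a constant times the claimed rate. By Step I and $\tau\asymp\delta_Q\log N$, the integral in (11) is $O(N^{-c})$ for every $c>0$. The claimed rate is bounded below by a fixed negative power of $N$, so it absorbs this term. ∎
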